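\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Pv}[1]{\mathrel{P_{#1}}}

\begin{document}

\title{Lower Bounds for Testing Top Monotonicity of Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Top monotonicity is a domain restriction that supports a median voter theorem. Aziz (2014) expressed it by non-betweenness constraints for weak orders and proved that testing it is NP-complete for partial orders. We determine how the test for partial orders depends on the number of voters. For every fixed $n\ge 3$, the problem with $n$ voters is equivalent to finding a clique of size $n-2$, up to a constant factor in the instance size and a constant number of matrix multiplications. It is therefore polynomial for fixed $n$ and W[1]-complete with parameter $n$. It remains NP-complete and W[1]-complete when the order of the alternatives is given. We also show that the description by non-betweenness constraints fails for two partial orders, and that instances with $m$ alternatives can be compressed in polynomial time to $m^4$ bits but not to $O(m^{4-\varepsilon})$ bits, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
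\end{abstract}

\begin{keyword}
Social choice theory \sep domain restrictions \sep top monotonicity \sep partial orders \sep parameterized complexity.\\
\emph{JEL}: C63 and D71
\end{keyword}

\maketitle

\section{Introduction}

When $n$ voters compare $m$ alternatives by majority, every alternative may lose to some other one. Domain restrictions are conditions on the preferences that exclude such outcomes. The best known is \emph{single-peakedness}, under which the alternatives lie on an axis and a median of the voters' favourites is unbeaten~\cite{Black}. Barber\`a and Moreno~\cite{BM} introduced \emph{top monotonicity}, which contains both the single-peaked and the single-crossing domain and retains a median voter theorem. Roughly, it asks for single-peaked behaviour only at alternatives that some voter ranks first.

To use a domain restriction one must be able to recognize it, often from incomplete information. Single-peakedness of linear orders can be tested in polynomial time~\cite{BT}. Fitzsimmons and Lackner~\cite{FL} showed that it is NP-complete to decide whether partial orders have a single-peaked completion, but that this is easy if the axis is given. Incomplete single-crossing preferences were studied by Elkind et al.~\cite{EFLO}.

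For top monotonicity, Aziz~\cite{Aziz} proved two results. The admissible axes of a profile of weak orders are the solutions of a set of non-betweenness constraints, and testing top monotonicity of partial orders is NP-complete. Magiera and Faliszewski~\cite{MF} later gave a polynomial-time test for weak orders, and Pierczy\'nski and Skowron~\cite{PS} simplified the definition for linear orders. For partial orders, Aziz's theorem is the strongest result that we know of in the literature (see the survey~\cite[Section 8.6]{ELP}).

Aziz's reduction uses an unbounded number of voters, all with known favourites, and its difficulty lies in finding the axis. This leaves open whether the problem is easy for few voters, whether it is easy for a known axis, and whether the description by constraints extends to partial orders. We answer these questions.

\begin{itemize}
\item We first give two partial orders whose admissible axes cannot be described by constraints that each involve fewer than all $m$ alternatives (Example~\ref{ex}). We also show that instances compress to $m^4$ bits. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the exponent $4$ is optimal, and there is no polynomial-time reduction to non-betweenness constraints on $O(m^{4/3-\varepsilon})$ elements (Theorem~\ref{thm:size}).
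\item Our main result is a pair of reductions between testing $n$ partial orders and finding a clique of size exactly $n-2$ (Theorem~\ref{thm:clique}). For each fixed $n\ge3$ and each $c$ above the matrix multiplication exponent, one problem can be solved with exponent $c$ if and only if the other can. In particular, the test is polynomial for fixed $n$ and W[1]-complete with parameter $n$.
\item Finally, we prove that the test is NP-complete, and W[1]-complete with parameter $n$, even if the axis is given (Theorem~\ref{thm:axis}). In this respect top monotonicity differs from single-peakedness.
\end{itemize}

\section{Top monotonicity of partial orders}

Let $N=\{1,\dots,n\}$ be the set of voters and $A$ a set of $m$ alternatives, and write $[k]=\{1,\dots,k\}$. An \emph{axis} is a linear order $<$ on $A$, read from left to right. Throughout, ``between'' means strictly between.

For a profile $\succsim$ of weak orders, let $t_i(S)$ be the set of voter $i$'s best alternatives in $S\subseteq A$. The family $A(\succsim)$ consists of $A$ and the three-element subsets of $\bigcup_i t_i(A)$. As $A$ is finite, the definition of Barber\`a and Moreno~\cite{BM} reads as follows.

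\begin{definition}[Top monotonicity]\label{def:tm}
A profile $\succsim$ of weak orders is top monotonic with respect to an axis if the following holds for all $S\in A(\succsim)$, $i,j\in N$, $x\in t_i(S)$, $y\in t_j(S)$ and $z\in S$. If $y$ is between $x$ and $z$, then $y\succsim_i z$, and moreover $y\succ_i z$ when $z\notin t_i(S)\cup t_j(S)$.
\end{definition}

A \emph{partial order} $P_i$ is an irreflexive and transitive relation on $A$, given as a Boolean matrix. If $z\Pv{i}y$, we say that $i$ ranks $z$ above $y$. An alternative is \emph{maximal} for $i$ if she ranks nothing above it. A weak order $\succsim_i$ \emph{extends} $P_i$ if $z\Pv{i}y$ implies $z\succ_i y$.

\begin{definition}[Partial orders, after Aziz~\cite{Aziz}]
An axis is \emph{admissible} for $P=(P_1,\dots,P_n)$ if some profile of weak orders extending $P$ is top monotonic with respect to it. The profile $P$ is top monotonic if it has an admissible axis.
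\end{definition}

The reverse of an admissible axis is admissible. We will often use the \emph{Helly property}: finitely many nonempty intervals of a linear order have a common point if every two of them do.

\subsection{Characterizing admissible axes}

The next lemma combines two known ideas. Condition (c) is the single-top-peakedness of Pierczy\'nski and Skowron~\cite[Proposition 1]{PS}. Condition (b) adapts the forbidden valleys of Fitzsimmons and Lackner~\cite[Lemma 1]{FL}, which correspond to the case $T=A$.

\begin{lemma}\label{lem:char}
For a profile $P$ and an axis $<$, the following are equivalent.
\begin{itemize}
\item[(a)] The axis is admissible.
\item[(b)] There are a set $T\subseteq A$ and \emph{peaks} $p_1,\dots,p_n\in T$ such that, for every voter $i$,
\begin{itemize}
\item[(C1)] if $y\in T$ and $z\Pv{i}y$, then $p_i$ and $z$ lie strictly on the same side of $y$;
\item[(C2)] there are no $z<y<y'<z'$ with $y,y'\in T$, $z\Pv{i}y'$ and $z'\Pv{i}y$.
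\end{itemize}
\item[(c)] There are a set $T\subseteq A$ and linear extensions $\succ_i$ of the $P_i$, with best alternatives $p_i\in T$, such that $y\succ_i z$ whenever $y\in T$ is between $p_i$ and $z$.
\end{itemize}
\end{lemma}

\begin{remark}\label{rem}
Condition (C1) implies that $p_i$ is maximal for $i$. It also implies that any configuration violating (C2) has $y<p_i<y'$.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:char}]
(a)$\Rightarrow$(b). Take an extension that is top monotonic with respect to $<$. Choose $p_i\in t_i(A)$ and let $T=\{p_1,\dots,p_n\}$. Definition~\ref{def:tm} with $S=A$ gives $y\succsim_i z$ whenever $y\in T$ is between $p_i$ and $z$. So if $y\in T$ and $z\Pv{i}y$, then $y$ is neither equal to $p_i$ nor between $p_i$ and $z$. This is (C1). A violation of (C2) would have $z<y<p_i<y'<z'$, which gives the cycle $y\succsim_i z\succ_i y'\succsim_i z'\succ_i y$.

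(b)$\Rightarrow$(c). Fix $i$. Form a digraph on $A$ with an arc $z\to y$ whenever $z\Pv{i}y$, and an \emph{axis arc} $y\to z$ whenever $y\in T$ is between $p_i$ and $z$. No arc enters $p_i$. It suffices to show that the digraph is acyclic, since we can then let $\succ_i$ be a topological order that begins with $p_i$.

Suppose otherwise, and take a nonempty closed walk with as few axis arcs as possible. It has at least one, because $P_i$ is acyclic. Suppose that it has two, $y\to z$ and $y'\to z'$, whose tails are on the same side of $p_i$, with $y$ at least as close to $p_i$ as $y'$. Then $y\to z'$ is an axis arc, and it can replace the part $y\to z\to\dots\to y'\to z'$ of the walk. This contradicts minimality, so there is at most one axis arc on each side.

If the only axis arc is $y\to z$, transitivity gives $z\Pv{i}y$, contrary to (C1). Otherwise there are two axis arcs $y\to z$ and $y'\to z'$ with $z<y<p_i<y'<z'$. Transitivity then gives $z\Pv{i}y'$ and $z'\Pv{i}y$, contrary to (C2).

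(c)$\Rightarrow$(a). Take $S,i,j,x,y,z$ as in Definition~\ref{def:tm} for the profile $(\succ_1,\dots,\succ_n)$, with $y$ between $x$ and $z$. Then $y\in T$ and $x\succ_i y$. Hence $y$ is neither equal to $p_i$ nor between $p_i$ and $x$. So $y$ is between $p_i$ and $z$, and $y\succ_i z$.
\end{proof}

\section{Partial orders and non-betweenness constraints}

A \emph{non-betweenness constraint} $(y,\{x,z\})$ requires that $y$ is not between $x$ and $z$. For weak orders, the admissible axes are the solutions of a set of such constraints on $A$, and this set can be computed in polynomial time~\cite[Lemma 4 and Theorem 1]{Aziz}. For partial orders, even constraints on $m-1$ alternatives do not suffice.

\begin{example}\label{ex}
Let $m=2t+1\ge3$ and consider the axis
\[
a_0<b_1<a_1<b_2<\dots<b_t<a_t .
\]
Voter 1 ranks $a_{j-1}$ and $a_j$ above $b_j$ for each $j\in[t]$. Voter 2 ranks every $b_j$ above every $a_{j'}$. The axis is not admissible: $p_2$ must be some $b_j$, and (C1) then requires $p_1$ to be on both sides of $b_j$.

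However, any one alternative can be moved so that the axis becomes admissible:
\begin{itemize}
\item move $b_j$ to the left end, and take $(p_1,p_2)=(a_t,b_j)$;
\item move $a_j$, where $j\ge1$, to the left end, and take $(p_1,p_2)=(a_j,b_j)$;
\item move $a_0$ to the right end, and take $(p_1,p_2)=(a_0,b_1)$.
\end{itemize}
In each case (C1) holds for $T=\{p_1,p_2\}$, and (C2) follows from Remark~\ref{rem} since $|T|=2$.

So on every proper subset of $A$, the displayed axis agrees with an admissible one. It therefore satisfies every constraint on the relative order of fewer than $m$ alternatives that all admissible axes satisfy.
\end{example}

One could still hope for a small set of constraints that preserves only the answer to the test. To rule this out we use a theorem of Dell and van Melkebeek~\cite{DvM}. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, for $d\ge3$ and $\varepsilon>0$ there is no polynomial-time many-one reduction from $d$-SAT with $q$ variables to instances of any decision problem with $O(q^{d-\varepsilon})$ bits.

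\begin{theorem}\label{thm:size}
\begin{itemize}
\item[(i)] From a profile of partial orders one can compute, in polynomial time, a table of $m^4$ bits that determines whether it is top monotonic.
\item[(ii)] Let $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, testing top monotonicity of partial orders has no polynomial-time many-one reduction to instances of any decision problem with $O(m^{4-\varepsilon})$ bits. In particular, it has none to non-betweenness constraints on $O(m^{4/3-\varepsilon})$ elements.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For each $(z,y,z',y')\in A^4$, record whether some voter $i$ has both $z\Pv{i}y$ and $z'\Pv{i}y'$. Fix an axis and a nonempty set $T$. The table determines whether (C2) holds for all voters. Under (C1), each comparison $z\Pv{i}y$ with $y\in T$ confines $p_i$ to an interval of $T$. By the Helly property, a suitable $p_i$ exists if and only if every two of these intervals, not necessarily distinct, intersect. The table determines whether this holds for all voters. Now apply Lemma~\ref{lem:char}.

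(ii) We reduce from 4-SAT. As in~\cite{Aziz}, we use extra voters to make alternatives peaks: for every $x\in A$, one voter ranks $x$ above everything else and makes no other comparison. This forces $T=A$.

As in~\cite{FL}, each remaining voter makes two comparisons. For $a\ne d$ and $b,c\notin\{a,d\}$, the \emph{guard} $[a,d;b,c]$ is a voter who ranks $a$ above $b$ and $d$ above $c$. An axis \emph{obeys} the guard if $b$ and $c$ are not both between $a$ and $d$.

We claim that the admissible axes are those that obey all guards. Suppose that $b$ and $c$ are both between $a$ and $d$, say with $a<d$. By (C1), the guard's peak $p$ satisfies $c<p<b$. Then $a<c<b<d$ violates (C2). Conversely, suppose that the axis obeys the guard. By symmetry, assume that $b$ is not between $a$ and $d$. Rank $d$ first, continue along the axis to $a$, and complete the ranking in any single-peaked way. This extends the guard. The extra voters also have single-peaked extensions. So if all guards are obeyed, Lemma~\ref{lem:char}(c) holds with $T=A$.

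The guard $[x,z;y,y]$ expresses a non-betweenness constraint. Two such guards can require a given member of a triple to be between the other two.

Now take a formula with $q$ variables and exactly four literals per clause, repetitions allowed. The alternatives are $s,t,s'$ and, for each literal $\lambda$, four alternatives $a_\lambda,b_\lambda,c_\lambda,d_\lambda$. Thus $m=8q+3$. Call $s$ and all $a_\lambda,b_\lambda$ \emph{left} alternatives, and $s'$ and all $c_\lambda,d_\lambda$ \emph{right} alternatives. We impose the following.
\begin{enumerate}
\item $t$ is between each left alternative and each right alternative.
\item For each $\lambda$, $s$ is between $a_\lambda$ and $a_{\neg\lambda}$ and between $a_\lambda$ and $b_\lambda$, and $s'$ is between $c_\lambda$ and $d_\lambda$.
\item For each $\lambda$, there is a guard $[s,s';a_{\neg\lambda},d_\lambda]$.
\item For each clause $\lambda_1\vee\dots\vee\lambda_4$, there is a guard $[a_{\lambda_1},d_{\lambda_4};b_{\lambda_2},c_{\lambda_3}]$.
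\end{enumerate}

Suppose that an axis meets these requirements, with the left alternatives to the left of $t$. Declare $\lambda$ false if $a_\lambda<s$. By item 2 this is a truth assignment. If $\lambda$ is false, then $s<b_\lambda$ and $s<a_{\neg\lambda}<s'$. Item 3 gives $s'<d_\lambda$, and so $c_\lambda<s'$. A clause with four false literals would give
\[
a_{\lambda_1}<s<b_{\lambda_2}<t<c_{\lambda_3}<s'<d_{\lambda_4},
\]
contrary to item 4. So the formula is satisfiable.

Conversely, take a satisfying assignment. Let $a^1$ and $a^0$ list the $a_\lambda$ for true and for false $\lambda$ respectively, and similarly for $b,c,d$. The axis
\[
b^1<a^0<s<b^0<a^1<t<d^1<c^0<s'<d^0<c^1
\]
satisfies items 1--3. It disobeys a clause guard only if $a_{\lambda_1}<b_{\lambda_2}$ and $c_{\lambda_3}<d_{\lambda_4}$, that is, only if all four literals are false. Hence it is admissible.

Since $m=O(q)$, the first claim follows from~\cite{DvM}. The second follows because a set of non-betweenness constraints on $r$ elements can be written with $O(r^3)$ bits.
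\end{proof}

\section{Complexity of testing partial orders}

The problem $k$-\textsc{Clique} asks whether a graph has $k$ pairwise adjacent vertices. It is NP-complete when $k$ is part of the input, and W[1]-complete with parameter $k$~\cite{DF}. We write $g$ for the number of vertices and $\omega$ for the matrix multiplication exponent.

\subsection{The number of voters}

To reduce the test to $(n-2)$-\textsc{Clique}, we show two things. The peaks of the two outermost voters need not be searched for. Moreover, after an amount of guessing that depends only on $n$, the other peaks interact only in pairs.

Let $n\ge3$. A \emph{pattern} consists of
\begin{itemize}
\item an integer $k\in[n-2]$;
\item a surjection $\pi:N\to\{0,\dots,k+1\}$ that takes each of the values $0$ and $k+1$ exactly once;
\item a reflexive linear order $\unrhd_i$ on $[k]$ for each voter $i$.
\end{itemize}
There are $2^{O(n^2\log n)}$ patterns.

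\begin{definition}[Placement]
A placement for a pattern is a map $h:A\to[2k+1]$ that takes each even value $2a$ at exactly one alternative $y_a$, and that satisfies the following for each voter $i$.
\begin{itemize}
\item[(H1)] If $\pi(i)\in[k]$, then $y_{\pi(i)}$ is maximal for $i$.
\item[(H2)] If $z\Pv{i}y_a$ and $a\unrhd_i b$, then $h(z)<2b$ when $\pi(i)<b$, and $h(z)>2b$ when $\pi(i)>b$.
\end{itemize}
\end{definition}

The $y_a$ will be the peaks of all but the two outermost voters, and the odd values stand for the gaps around them.

\begin{lemma}\label{lem:place}
A profile of $n\ge3$ partial orders is top monotonic if and only if some pattern has a placement.
\end{lemma}

\begin{proof}
($\Rightarrow$) Take an axis and extensions as in Lemma~\ref{lem:char}(c), and number the voters so that $p_1\le\dots\le p_n$. Let $y_1<\dots<y_k$ be the distinct alternatives among $p_2,\dots,p_{n-1}$. Set $\pi(1)=0$ and $\pi(n)=k+1$, and define the other values by $y_{\pi(i)}=p_i$. Let $a\unrhd_i b$ if $a=b$ or $y_a\succ_i y_b$. Put $h(y_a)=2a$. For any other $z$, put $h(z)=2c+1$, where $c$ is the number of $y_a$ to the left of $z$.

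Condition (H1) is clear. Under the premise of (H2) we have $z\succ_i y_b$, so $y_b$ is neither equal to $p_i$ nor between $p_i$ and $z$. If $\pi(i)<b$, then $p_i\le y_b$, and it follows that $z<y_b$. The case $\pi(i)>b$ is symmetric.

($\Leftarrow$) Number the voters so that $\pi(1)=0$ and $\pi(n)=k+1$, and put $p_i=y_{\pi(i)}$ for the others. If $y_1$ is maximal for voter 1, put $p_1=y_1$. Otherwise let $p_1$ be maximal for voter 1 with $p_1\Pv{1}y_1$. In that case (H2) with $a=b=1$ gives $h(p_1)=1$. Likewise choose $p_n$ maximal for voter $n$ so that $p_n=y_k$ or $h(p_n)=2k+1$.

Form an axis by sorting $A$ according to $h$. Break ties so that $p_1$ is first if $p_1\ne y_1$, and $p_n$ is last if $p_n\ne y_k$. Let $T=\{p_1,\dots,p_n\}$. Each member of $T$ is then some $y_a$ or an end of the axis.

To check (C1), let $y\in T$ and $z\Pv{i}y$. Then $y\ne p_i$, since $p_i$ is maximal for $i$. If $y$ is an end of the axis, we are done. Otherwise $y=y_a$ with $a\ne\pi(i)$. If $\pi(i)<a$, then $p_i<y_a$, and (H2) with $b=a$ gives $z<y_a$. The case $\pi(i)>a$ is symmetric.

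By Remark~\ref{rem}, a violation of (C2) has the form $z<y_a<y_b<z'$ with $a<\pi(i)<b$, $z\Pv{i}y_b$ and $z'\Pv{i}y_a$. If $a\unrhd_i b$, then (H2) gives $z'<y_b$. If $b\unrhd_i a$, it gives $z>y_a$. Both are contradictions, so the axis is admissible.
\end{proof}

\begin{theorem}\label{thm:clique}
There is a function $f(n)=2^{O(n^2\log n)}$ such that the following hold for all $n\ge3$.
\begin{itemize}
\item[(i)] Given a graph on $g$ vertices, one can construct in time $O(n^3g^2)$ a profile of $n$ partial orders on $2(n-2)g+2$ alternatives that is top monotonic if and only if the graph has a clique of size $n-2$.
\item[(ii)] Given $n$ partial orders on $m$ alternatives, one can construct in time $f(n)\,m^{\omega+o(1)}$ a graph on at most $f(n)\,m$ vertices that has a clique of size $n-2$ if and only if the profile is top monotonic.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $k=n-2$, and let $V_1,\dots,V_k$ be disjoint copies of the (nonempty) vertex set, with union $V$. Two members of different copies \emph{clash} if their originals are equal or nonadjacent. A clique of size $k$ exists if and only if one can pick a member of each copy so that no two clash.

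The alternatives are $\ell$, $r$, the members of $V$, and an alternative $z_u$ for each $u\in V$. There are $k+2$ voters.
\begin{itemize}
\item For $a\in[k]$, voter $a$ ranks each member of $V_a$ above everything outside $V_a$.
\item Voter $L$ ranks $\ell$ above all other alternatives, $r$ below all other alternatives, and $z_u$ above $u$ for each $u\in V$.
\item Voter $R$ ranks $r$ above all other alternatives, $\ell$ below all other alternatives, and $z_u$ above $u'$ whenever $u$ and $u'$ clash.
\end{itemize}
These relations are partial orders.

Suppose that Lemma~\ref{lem:char}(b) holds for some axis. Peaks are maximal, so $p_L=\ell$, $p_R=r$ and $p_a\in V_a$. By (C1) for $L$, all other alternatives are on one side of $r$. By (C1) for $R$, the same holds for $\ell$. So we may assume that $\ell$ is first and $r$ is last. Suppose that two peaks $u<u'$ clash. Then (C1) gives $z_u<u$ for voter $L$ and $z_u>u'$ for voter $R$, which is impossible. Hence $p_1,\dots,p_k$ yield a clique.

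Conversely, let $v_a\in V_a$, $a\in[k]$, be such that no two clash. Let $Z=\{z_{v_1},\dots,z_{v_k}\}$, and let $Z'$ consist of the other $z_u$. Take any axis of the form
\[
\ell<Z<V_1<\dots<V_k<Z'<r .
\]
Let $p_L=\ell$, $p_R=r$ and $p_a=v_a$, and let $T$ be the set of these peaks. Voter $a$ satisfies (C1) and (C2), because $V_a$ is an interval that contains her peak. Voter $L$ ranks only $\ell$ and $z_{v_a}$ above $v_a$, and both are to its left. Voter $R$ ranks only $r$ and members of $Z'$ above $v_a$, and all are to its right. Hence both satisfy (C1). Their peaks are ends of the axis, so (C2) follows from Remark~\ref{rem}.

(ii) Fix a pattern. For $a\in[k]$ and $y,z\in A$, we define a set $I_{a,y}(z)\subseteq[2k+1]$ of the values of $h(z)$ that are compatible with the choice $y_a=y$. Put $I_{a,y}(y)=\{2a\}$. For $z\ne y$, let $I_{a,y}(z)$ consist of those $t\in[2k+1]$ such that, for all $i$ and $b$ with $z\Pv{i}y$ and $a\unrhd_i b$,
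\[
\pi(i)<b\implies t\le 2b-1
\qquad\text{and}\qquad
\pi(i)>b\implies t\ge 2b+1 .
\]
For $z\ne y$, this set is empty or an interval with odd endpoints.

The graph of the pattern has a vertex $(a,y)$ if $y$ is maximal for all voters $i$ with $\pi(i)=a$, and $I_{a,y}(z)\ne\emptyset$ for all $z$. Vertices $(a,y)$ and $(b,y')$ are adjacent if $a\ne b$ and
\[
I_{a,y}(z)\cap I_{b,y'}(z)\ne\emptyset\quad\text{for all }z\in A .
\]

We claim that this graph has a clique of size $k$ if and only if the pattern has a placement. Given a placement, $h(z)\in I_{a,y_a}(z)$ for all $a$ and $z$, so the pairs $(a,y_a)$ form a clique. Conversely, a clique of size $k$ has one vertex $(a,y_a)$ for each $a\in[k]$. The $y_a$ are distinct, since $\{2a\}\cap\{2b\}=\emptyset$ for $a\ne b$. By the Helly property, $\bigcap_a I_{a,y_a}(z)$ is nonempty for every $z$. If $z=y_b$, this intersection is $\{2b\}$, and we put $h(z)=2b$. For any other $z$ it is an interval with odd endpoints, and we let $h(z)$ be one of them. Then $h$ is a placement.

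To the graph of each pattern, add $n-2-k$ vertices adjacent to each other and to all its vertices. Take the disjoint union over all patterns. By Lemma~\ref{lem:place}, the union has a clique of size $n-2$ if and only if the profile is top monotonic.

For one pattern, the intervals can be computed in time $n^{O(1)}m^2$. Two nonempty intervals are disjoint if and only if, for some $t$, one ends at or before $t$ and the other starts after $t$. For given $a,b,t$, a single product of Boolean $m\times m$ matrices finds all pairs of vertices $(a,y),(b,y')$ for which some $z$ has
\[
\max I_{a,y}(z)\le t<\min I_{b,y'}(z).
\]
So $O(n^3)$ matrix products per pattern give all edges.
\end{proof}

\begin{corollary}\label{cor}
\begin{itemize}
\item[(i)] For fixed $n\ge3$ and $c>\omega$, top monotonicity of $n$ partial orders can be tested in time $O(m^c)$ if and only if $(n-2)$-\textsc{Clique} can be solved in time $O(g^c)$.
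\item[(ii)] For fixed $n\ge3$ and $\varepsilon>0$, it can be tested in time $O(m^{\omega\lceil (n-2)/3\rceil+\varepsilon})$.
\item[(iii)] With parameter $n$, the problem is W[1]-complete.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (i) and (iii) are immediate from Theorem~\ref{thm:clique}. Ne\v{s}et\v{r}il and Poljak~\cite{NP} showed that $3j$-\textsc{Clique} can be solved in time $O(g^{\omega j+\varepsilon})$ for fixed $j$. Part (ii) follows after adding at most two vertices adjacent to all others.
\end{proof}

For instance, five voters can be tested in matrix multiplication time, and any smaller exponent would carry over to triangle detection.

\begin{remark}
If each voter has a unique maximal alternative, the graph of a pattern has at most $n$ vertices, because $\pi$ is surjective. The test is then fixed-parameter tractable in $n$. This covers the profiles constructed in~\cite{Aziz}. The W[1]-hardness thus has a different source, namely the choice of the peaks.
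\end{remark}

\subsection{A given axis}

A proposed axis can be checked in polynomial time for top monotonicity of weak orders~\cite[Observation 1]{Aziz} and for single-peakedness of partial orders~\cite[Proposition 1]{FL}. We show that the corresponding check for top monotonicity of partial orders is hard.

The reduction in Theorem~\ref{thm:clique} does not apply, since it relies on moving the alternatives $z_u$. Instead we let voters impose inequalities between peaks, and combine opposite inequalities into equations. Encoding equations by inequalities is familiar from grid tiling~\cite{MS}.

Let $B$ and $B'$ be sets of alternatives with $B<s<B'$ for some alternative $s$. Suppose that each $u\in B\cup B'$ has its own two dummy alternatives $u^-$ and $u^+$, placed immediately to its left and right. Let $\alpha:B\to\mathbb Z$ and $\beta:B'\to\mathbb Z$ be functions, \emph{at least one of which is nondecreasing along the axis}. The \emph{comparator} for $\alpha\le\beta$ is the voter who, for all $u\in B$ and $u'\in B'$ with $\alpha(u)>\beta(u')$, ranks
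\[
u^-\text{ above }u'\qquad\text{and}\qquad (u')^+\text{ above }u .
\]
This is a partial order, since each comparison puts a dummy above a non-dummy.

\begin{lemma}\label{lem:comp}
Let $T\subseteq A$. If the comparator satisfies (C2), then
\begin{equation}\label{eq:comp}
\alpha(y)\le\beta(y')\quad\text{for all }y\in T\cap B\text{ and }y'\in T\cap B'.
\end{equation}
Conversely, if \eqref{eq:comp} holds and $s\in T$, then the comparator satisfies (C1) and (C2) with peak $s$.
\end{lemma}

\begin{proof}
If $y$ and $y'$ violate \eqref{eq:comp}, then $y^-<y<y'<(y')^+$ violates (C2).

For the converse, the two alternatives of each comparison lie on opposite sides of $s$, so (C1) holds. By Remark~\ref{rem}, a violation $z<y<y'<z'$ of (C2) has $y\in B$ and $y'\in B'$. Hence $z=u^-$ for some $u\in B$ with $u\le y$ and $\alpha(u)>\beta(y')$. Similarly, $z'=(u')^+$ for some $u'\in B'$ with $u'\ge y'$ and $\alpha(y)>\beta(u')$. If $\alpha$ is nondecreasing, then $\alpha(y)\ge\alpha(u)>\beta(y')$. If $\beta$ is nondecreasing, then $\alpha(y)>\beta(u')\ge\beta(y')$. Both contradict \eqref{eq:comp}.
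\end{proof}

\begin{theorem}\label{thm:axis}
Deciding whether a given axis is admissible for a profile of partial orders is NP-complete. It is W[1]-complete with the number of voters as parameter.
\end{theorem}

\begin{proof}
The set $T$ and the peaks of Lemma~\ref{lem:char}(b) are a certificate, so the problem is in NP.

For membership in W[1], build a graph for each $k\in[n]$ and each map $\pi:N\to[k]$. A pair $(a,y)\in[k]\times A$ is a vertex if, whenever $z\Pv{i}y$, either $\pi(i)<a$ and $z<y$, or $\pi(i)>a$ and $z>y$. For $a<b$, join $(a,y)$ and $(b,y')$ if $y<y'$ and the pair $y,y'$ violates (C2) for no voter. The cliques of size $k$ correspond to the sets $T=\{y_1<\dots<y_k\}$ that satisfy (C1) and (C2) with $p_i=y_{\pi(i)}$. As before, pad each graph so that the target clique size is $n$, and take the disjoint union.

For hardness, take an instance of $k$-\textsc{Clique} with $k\ge2$, vertex set $[g]$ and at least one edge. Let $E$ be the set of ordered pairs $e=(e_1,e_2)$ of adjacent vertices, and let $\eta:E\to\mathbb Z$ be injective. From left to right, the axis consists of the following.
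\begin{itemize}
\item For each pair $a<b$ in $[k]$ in turn, a copy $L_{ab}$ of $E$, in increasing order of $\eta$.
\item An alternative $s$.
\item For each $a\in[k]$ in turn, a copy $V_a$ of $[g]$, in increasing order.
\item An alternative $s'$.
\item For each pair $a<b$ in turn, a copy $R_{ab}$ of $E$, in decreasing order of $\eta$.
\end{itemize}
Call these copies \emph{blocks}, and insert the two dummies of each block member beside it.

For each block, a \emph{block voter} ranks its members above all other alternatives. For each pair $a<b$, six comparators express the following inequalities, in which $e\in L_{ab}$, $e'\in R_{ab}$, $v_a\in V_a$ and $v_b\in V_b$, and copies of vertices are read as integers:
\begin{equation}\label{eq:six}
\eta(e)\le\eta(e'),\quad -\eta(e)\le-\eta(e'),\quad e_1\le v_a\le e'_1,\quad e_2\le v_b\le e'_2 .
\end{equation}
In each inequality, the block of the left-hand side precedes the block of the right-hand side, and $s$ or $s'$ separates them. The required nondecreasing function is $\eta$ on $L_{ab}$ for the first, $-\eta$ on $R_{ab}$ for the second, and the identity on $V_a$ or $V_b$ for the other four. The construction takes polynomial time and has $k+8\binom k2$ voters.

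Suppose that the axis is admissible. The peak of each block voter lies in her block, and by Lemma~\ref{lem:comp} these peaks satisfy \eqref{eq:six}. The first two inequalities say that $e$ and $e'$ are copies of the same pair. The others then say that this pair is $(v_a,v_b)$. So $v_1,\dots,v_k$ are pairwise adjacent.

Conversely, let $v_1,\dots,v_k$ be a clique. Let $T$ consist of $s$, $s'$, the copy of $v_a$ in each $V_a$, and the copies of $(v_a,v_b)$ in each $L_{ab}$ and $R_{ab}$. By Lemma~\ref{lem:comp}, each comparator satisfies (C1) and (C2) with peak $s$ or $s'$. Give each block voter the member of $T$ in her block as her peak. She satisfies both conditions, because all other members of $T$ lie outside the interval spanned by her block. So the axis is admissible.
\end{proof}

\section{Conclusion}

For fixed $n\ge3$, testing top monotonicity of $n$ partial orders has the same complexity as finding a clique of size $n-2$, up to the cost of matrix multiplication. Giving the axis removes neither NP-hardness nor W[1]-hardness. The description by non-betweenness constraints, which holds for weak orders, already fails for two partial orders.

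Two quantitative questions remain. For a given axis, our reduction from $k$-\textsc{Clique} uses $\Theta(k^2)$ voters, and we do not know whether $O(k)$ suffice. We also do not know whether a polynomial-time reduction to non-betweenness constraints can attain the exponent $4/3$ of Theorem~\ref{thm:size}.

\end{document}
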